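# THE SCOPE OF SECOND ORDER DUALITY: QUADRICS AND ELLIPTIC OVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. [Indian J. Pure Appl. Math. 35 (2004), 699–708] attached four second order duals to a cone constrained program, and Ahmad and Agarwal [J. Nonlinear Sci. Appl. 3 (2010)] gave converse duality theorems for them. We ask for which programs these duals are valid. Suppose that the data are $C^2$, the feasible set has interior points, and weak duality survives every linear perturbation of the objective. For the two Wolfe type duals, a program with finitely many inequalities is then a convex quadratically constrained quadratic program. For the two Mond–Weir type duals, the convex bodies in $R^n$, $n\ge3$, that admit such a description by one inequality are exactly the ellipsoids. A planar body with $C^4$ boundary admits one exactly when its curvature is positive and its affine curvature is nonnegative. For a real analytic convex body other than an ellipsoid, $n\ge3$, all four duals fail for almost every linear objective, under every description by finitely many $C^3$ inequalities with nonzero active gradients. We also determine all second order quasiconvex $C^2$ functions on $R^n$, $n\geq 2$, with bounded level sets.

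*Mathematics Subject Classification.* 90C46; 90C30; 53A15; 52A20.

*Key words and phrases.* Second order duality; converse duality; generalized convexity; ellipsoids; affine curvature.

## 1. Introduction

Yang et al. [13] studied the program

**Problem (P)** Minimize $f(x)$ subject to $g(x)\in C_2^*$, $x\in C_1$,

together with four second order duals. These extend the first order duals of Chandra and Abha [5], following Mangasarian [9] and Mond and Weir [11]. For a function $\varphi$, put
$$V_\varphi(u,p)=\varphi(u)-\tfrac12p^t\nabla^2\varphi(u)p,\qquad W_\varphi(u,p)=\nabla\varphi(u)+\nabla^2\varphi(u)p,$$
and let $s=W_f+W_{y^tg}$. Each dual has the variables $(u,y,p)$ and the constraints $-s\in C_1^*$, $y\in C_2$. The objectives and further constraints are as follows.

**Problem (ND1)** Maximize $V_f+V_{y^tg}-u^ts$.

**Problem (ND2)** Maximize $V_f$ subject to $V_{y^tg}-u^ts\ge0$.

**Problem (ND3)** Maximize $V_f-u^ts$ subject to $V_{y^tg}\ge0$.

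**Problem (ND4)** Maximize $V_f+V_{y^tg}$ subject to $u^ts\le0$.

We say that (ND1) and (ND4) are of Wolfe type, and that (ND2) and (ND3) are of Mond–Weir type. Setting $p=0$ gives the first order duals. The extra variable is meant to give tighter lower bounds, so one needs to know when it gives lower bounds at all.

Mond [10] introduced second order convexity for this purpose. It was weakened to second order pseudoconvexity and quasiconvexity [2, 11], and then to the generalized $F$-convexity used in [13]. Ahmad and Agarwal [1] added converse duality theorems, which invoke the weak duality theorems of [13] for primal optimality. All these conditions are sufficient ones. They leave open how large a class of programs has been reached, and whether a weaker condition or a better choice of constraint functions could reach more.

In this paper we obtain conditions that are necessary, and in the main cases also sufficient. Call a dual *stable* if weak duality holds after every linear perturbation of the objective. The first order duals are stable for every convex program. For $C^2$ data and feasible sets with interior points, we prove the following.

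* If any of the four duals is stable, each regular piece of the boundary on which some $y^tg$, $y\in C_2$, vanishes is part of a convex quadric, or of a cylinder over an elliptic plane arc (Theorem 1).
* With finitely many inequalities, a stable Wolfe type dual forces the objective and the feasible set to be those of a convex quadratically constrained quadratic program over $C_1$ (Theorem 2).
* The convex bodies that can be described by one inequality with a stable Mond–Weir type dual are exactly the ellipsoids if $n\ge3$. Among planar bodies with $C^4$ boundary, they are exactly those with positive curvature and nonnegative affine curvature (Theorem 3).
* On a real analytic convex body other than an ellipsoid, $n\ge3$, weak duality fails for almost every single linear objective. The same is true of the situation reached in the converse theorems of [1]. This holds for all descriptions by finitely many $C^3$ inequalities with nonzero active gradients, even those chosen to suit the objective (Theorem 4). No generalized convexity hypothesis implying weak duality can hold for these programs.
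* A second order quasiconvex function on $R^n$, $n\ge2$, with bounded level sets is a function of one positive definite quadratic. We determine which such functions occur (Theorem 5).

The proofs connect second order duality with affine differential geometry. Lemma 3 is the Maschke–Pick–Berwald theorem [3], in the form allowing degenerate curvature due to Nomizu and Pinkall [12]. We include a proof because we have few derivatives. Ovals of positive affine curvature go back to Böhmer [4]. The planar case of Theorem 5 uses the classification of ancient solutions of the affine curve shortening flow by Chen [6] and Ivaki [8].

## 2. Notations and preliminaries

Let $n\ge2$. Let $C_1\subset R^n$ and $C_2\subset R^m$ be closed convex cones, and let $C^*=\{z: z^tx\le0\text{ for all }x\in C\}$. Let $S\supset C_1$ be open and convex, and let $f,g$ be $C^2$ on $S$. The dual variable $u$ ranges over $S$. The feasible set of (P) is denoted by $K$.

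We write $A[h]=h^tAh$, and $D^3\varphi[h]$ for the third derivative in the direction $h$. A *quadratic* is a polynomial of degree at most two. A *convex body* is a compact convex set with interior points.

**Definition 1.** A dual is *stable* if, for every $c\in R^n$, it satisfies weak duality when $f(x)$ is replaced by $f(x)+c^tx$.

**Definition 2.** A *patch* of $\varphi$ is a connected set $\Gamma\subset K$ that is relatively open in $\{\varphi=0\}$ and on which $\nabla\varphi\ne0$.

**Definition 3.** At each point of a $C^3$ plane arc of positive curvature there are affine coordinates in which the arc is $z=\psi(w)=\frac12w^2+o(w^3)$. The curve $z=\frac12w^2$ is its *osculating parabola*. The arc is *elliptic* if, at each of its points, $\psi(w)\ge\frac12w^2$ for small $w$. For a $C^4$ arc, the *affine curvature* is $k=\psi''''(0)/3$, the coordinates being taken area preserving. Thus an elliptic $C^4$ arc has $k\ge0$.

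**Definition 4** ([2, 11]). A function $\varphi\in C^2(R^n)$ is *second order quasiconvex* if, for all $x,u,p$,
$$\varphi(x)\le V_\varphi(u,p)\ \Longrightarrow\ (x-u)^tW_\varphi(u,p)\le0 .$$

We shall use the following result.

**Theorem A** ([6, 8]). Suppose that smooth closed convex plane curves of positive curvature $\kappa$ move inward with normal speed $\kappa^{1/3}$, for all times in an interval $(-\infty,T)$. Then they are ellipses.

Near a zero of a $C^2$ function $\varphi$ with $\nabla\varphi\neq0$, take affine coordinates $(w,z)\in R^{n-1}\times R$ with $\varphi_z<0$. The zero set is a $C^2$ graph $z=\psi(w)$, and
$$\varphi(w,z)=A(w,z)(\psi(w)-z),\qquad A(w,z)=-\int_0^1\varphi_z\big(w,\psi(w)+r(z-\psi(w))\big)\,dr .$$
Here $A$ is positive and $C^1$. Put $a(w)=A(w,\psi(w))$ and $\Psi=\nabla^2\psi$. On the graph, $\nabla\varphi=a(\nabla\psi,-1)$. At $x=(w,\psi(w))$, along the tangent vector $\hat h=(h,\nabla\psi^th)$, we have
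$$\varphi(x+t\hat h)=\big(a+t\nabla a^th+o(t)\big)\big(\psi(w+th)-\psi(w)-t\nabla\psi^th\big).\tag{1}$$
Comparing coefficients gives
$$\nabla^2\varphi[\hat h]=a\Psi[h],\qquad D^3\varphi[\hat h]=aD^3\psi[h]+3(\nabla a^th)\Psi[h],\tag{2}$$
the second formula when $\varphi$ is $C^3$. The *rank* of the hypersurface at $x$ is the rank of $\Psi$.

**Lemma 1.** Let $\psi$ be $C^2$ and $\mu$ continuous on an open interval. Suppose that at each point $r$, as $t\to0$,
$$\psi(r+t)\le\psi(r)+t\psi'(r)+\tfrac12t^2\psi''(r)+\tfrac16t^3\mu(r)+o(|t|^3).$$
Then $\psi'''=\mu$.

*Proof.* Subtracting a threefold primitive of $\mu$, we may assume $\mu=0$. With $F=\psi''$, the hypothesis reads
$$\int_0^1(1-v)\big(F(r+vt)-F(r)\big)\,dv\le o(|t|).$$
Suppose that $r_1<r_2$ and $F(r_1)<F(r_2)$. For small $\varepsilon>0$, the function $F(r)-\varepsilon r$ attains its minimum over $[r_1,r_2]$ at some $r<r_2$. At this point the integral is at least $\varepsilon t/6$ for small $t>0$, a contradiction. Reflection excludes $F(r_1)>F(r_2)$. Hence $F$ is constant. ∎

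**Lemma 2.** Let $\varphi\in C^2(S)$ be nonpositive on a set $K\subset S$ with interior points. The condition
$$V_\varphi(u,p)\ge0\ \Longrightarrow\ (x-u)^tW_\varphi(u,p)\le0\qquad(x\in K,\ u\in S,\ p\in R^n)\tag{M}$$
holds if and only if $\varphi$ is convex and
$$\big(\nabla\varphi(u)^t(u-x)\big)^2\ge2\varphi(u)\,\nabla^2\varphi(u)[u-x]\qquad(x\in K,\ \varphi(u)>0).\tag{3}$$
In that case, if $x\in K$, $\varphi(x)=0$ and $\nabla\varphi(x)^th=0$, then
$$\varphi(x+th)\le\tfrac12t^2\,\nabla^2\varphi(x)[h]\quad\text{whenever }x+th\in S.\tag{4}$$

*Proof.* Write $H=\nabla^2\varphi(u)$. Suppose that (M) holds and $H[p]<0$. Applying (M) to $\lambda p$, $\lambda\to\pm\infty$, gives $(x-u)^tHp=0$ for all $x\in K$. Hence $Hp=0$, a contradiction. So $\varphi$ is convex.

Now let $\varphi$ be convex. The premise of (M) cannot hold if $\varphi(u)<0$. If $\varphi(u)\ge0$, then
$$\max\{(x-u)^tHp: H[p]\le2\varphi(u)\}=\sqrt{2\varphi(u)H[x-u]},$$
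while $\nabla\varphi(u)^t(u-x)\ge\varphi(u)-\varphi(x)\ge0$. This proves the equivalence.

For (4) we may take $t>0$. The function $\omega(t)=\varphi(x+th)$ is convex and nonnegative. By (3), $\omega'^2\ge2\omega\omega''$ where $\omega>0$, so $\sqrt\omega$ is concave there. Suppose $\omega(t)>0$, and let $t_0$ be the last zero of $\omega$ in $[0,t]$. Concavity gives $\omega(t)\le\frac12(t-t_0)^2\omega''(t_0)$. If $t_0>0$, then $\omega$ vanishes on $[0,t_0]$ and $\omega''(t_0)=0$, which is impossible. Hence $t_0=0$, and (4) follows. ∎

**Lemma 3.** On an open ball in $R^{n-1}$, let $\psi$ be $C^3$ and let $a$ be positive and $C^1$. Suppose that
$$aD^3\psi[h]+3(\nabla a^th)\Psi[h]=0\quad\text{for all }h.\tag{5}$$
Then $a^3\Psi[h]$ is constant on each line with direction $h$, and $\Psi$ has constant rank. If this rank is at least two, there is a quadratic $q(w,z)$ such that $q=0$ and $\nabla q=a(\nabla\psi,-1)$ on the graph of $\psi$.

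*Proof.* The first assertion restates (5). With subscripts denoting derivatives, polarization gives
$$a\psi_{ijk}+a_i\psi_{jk}+a_j\psi_{ki}+a_k\psi_{ij}=0.\tag{6}$$
Along a line with direction $h$, this reads $\Psi'=-B\Psi-\Psi B^t$, where $aB=\frac12(\nabla a^th)I+\nabla a\,h^t$. Hence $\Psi(t)=Z\Psi(0)Z^t$, where $Z'=-BZ$ and $Z(0)=I$. So the rank is constant. Suppose that it is at least two.

We first show that $a$ and $\psi$ are smooth. The matrix $M=a^3\Psi$ satisfies
$$M(w)[w-w']=M(w')[w-w'].$$
Given $w_0$, choose points $w'$ for which the matrices $(w_0-w')(w_0-w')^t$ form a basis of the symmetric matrices. Cramer's rule then shows that $M$ is smooth near $w_0$. Let $M_{ij}$ be the entries of $M$, and $b_k$ those of $b=\nabla\log a$. The symmetry of $\psi_{ijk}$ gives
$$3(b_kM_{ij}-b_jM_{ik})=\partial_kM_{ij}-\partial_jM_{ik}.$$
The left side is an injective linear function of $b$, since $M$ has two independent rows. Thus $b$, $a$ and $\psi$ are smooth.

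Differentiate (6) in the $l$th variable, antisymmetrize in $k,l$, and contract with $h_ih_j$. The result is $(\nabla^2a\,h)\wedge(\Psi h)=0$. Hence $\nabla^2a\,h=\mu(h)\Psi h$ whenever $\Psi h\neq0$. Polarization gives $\mu(h)=\mu(h')$ whenever $\Psi h$ and $\Psi h'$ are independent. As the rank is at least two, it follows that $\nabla^2a=\mu\Psi$ for a smooth scalar function $\mu$.

One more differentiation gives $\mu_k\psi_{ij}=\mu_j\psi_{ik}$, so $\mu$ is constant. Therefore $a=\mu\psi+\ell$ with $\ell$ affine. The third derivatives of $F=\frac12\mu\psi^2+\ell\psi$ are the left sides of (6), so $F$ is a quadratic. Take
$$q(w,z)=F(w)-\tfrac12\mu z^2-\ell(w)z .$$
On the graph, $q=0$ and $q_z=-a$, which gives the stated gradient. ∎

**Lemma 4.** Let $\varphi$ and $K$ be as in Lemma 2, let (M) hold, and let $\Gamma$ be a patch of $\varphi$. Then $\Gamma$ is $C^3$ and has constant rank $\rho$. Moreover:

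(i) if $\rho=0$, then $\Gamma$ lies in a hyperplane;

(ii) if $\rho\ge2$, there is a convex quadratic $q$ with $q=0$ and $\nabla q=\nabla\varphi$ on $\Gamma$;

(iii) if $\rho=1$, then $\Gamma$ is locally a cylinder over an elliptic arc. If also $n=2$, then $|\nabla\varphi|^3\kappa$ is constant on $\Gamma$, where $\kappa$ is the curvature.

*Proof.* By (1), (2) and (4),
$$\psi(w+th)-\psi(w)-t\nabla\psi^th\le\tfrac12t^2\Psi[h]\big(1-t\nabla a^th/a+o(t)\big).$$
Lemma 1, applied on lines, gives $\partial_h^3\psi=-3(\nabla a^th)\Psi[h]/a$. Every third order partial derivative is a linear combination of the operators $\partial_h^3$. So all third distributional derivatives of $\psi$ are continuous. Thus $\psi$ is $C^3$ and satisfies (5). Lemma 3 shows that the rank is constant, and (i) follows.

(ii) Lemma 3 gives $q$ locally. Two such quadratics agree when their pieces of $\Gamma$ overlap, because their gradients are affine maps that agree on a set lying in no hyperplane. So one quadratic serves for all of $\Gamma$.

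Fix $x\in\Gamma$. Since $\nabla(\varphi-q)$ vanishes on $\Gamma$, we have $\nabla^2(\varphi-q)=\lambda\nabla\varphi\nabla\varphi^t$ at $x$, for some $\lambda\in R$. Taylor's formula in $z$ gives
$$(\varphi-q)(w,z)=\tfrac12\big(\lambda a^2+o(1)\big)(z-\psi(w))^2\quad\text{as }(w,z)\to x .$$
On a tangent line through $x$, the function $q$ equals the right side of (4), so $\varphi\le q$ there. Choosing a direction with $\Psi[h]\ne0$, we get $\lambda\le0$. Hence $\nabla^2q\succeq\nabla^2\varphi(x)\succeq0$.

(iii) If $\Psi h=0$, then $\nabla^2\varphi[\hat h]=0$ by (2), and so $\nabla^2\varphi\,\hat h=0$ by convexity. The last component of this equation says that $\nabla a^th=0$. Thus $\nabla a$ lies in the range of $\Psi$. By (6), every derivative of $\Psi$ is then a multiple of $\Psi$, so $\Psi/\operatorname{tr}\Psi$ is locally constant. Hence $\psi$ is a function of one linear form plus an affine function, and $\Gamma$ is locally a cylinder.

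Convexity and (4) pass to a transversal plane section, so we may now take $n=2$. By Lemma 3, $a^3\psi''$ is constant. In orthonormal coordinates this quantity is $|\nabla\varphi|^3\kappa$.

Finally, use the coordinates of Definition 3 and scale $\varphi$ so that $a(0)=1$. Then $a^3\psi''=1$. Convexity in $z$ and (4) give
$$a(t)\psi(t)\le\varphi(t,0)\le\tfrac12t^2 .$$
Thus $E=\psi-\frac12t^2$ satisfies
$$E''\ge(2\psi/t^2)^3-1\ge6E/t^2 .$$
For $t>0$ this gives $(t^3E'-3t^2E)'\ge0$, and hence $(E/t^3)'\ge0$. As $E/t^3\to0$ when $t\to0$, we obtain $E\ge0$. The case $t<0$ follows by reflection. ∎

## 3. Programs that admit second order duality

The first theorem holds for arbitrary cones and for each of the four duals.

**Theorem 1 (Boundary rigidity).** Let $K$ have interior points, and let one of (ND1)–(ND4) be stable. Then

(i) $y^tg$ is convex for every $y\in C_2$, and $f$ agrees on $K$ with a convex quadratic;

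(ii) each patch of $y^tg$, $y\in C_2$, lies in the zero set of a nonconstant convex quadratic or is locally a cylinder over an elliptic arc;

(iii) if $C_2=R^m_+$, the patches of $g_1,\dots,g_m$ cover a dense subset of $\partial K\cap\operatorname{int}C_1$.

*Proof.* Fix $u\in S$, $p\in R^n$, $y\in C_2$ and $\lambda\ge0$. Put $\varphi=y^tg$ and
$$c_\lambda=-W_f(u,p)-\lambda W_\varphi(u,p).$$
For the objective $f(x)+c_\lambda^tx$, the point $(u,\lambda y,p)$ has $s=0$. If $\lambda V_\varphi(u,p)\ge0$, it is feasible for all four duals, with value at least $V_f(u,p)+c_\lambda^tu$. Stability then gives
$$f(x)+c_\lambda^t(x-u)\ge V_f(u,p)\qquad(x\in K).\tag{7}$$
Dividing by $\lambda$ and letting $\lambda\to\infty$, we obtain (M). By Lemma 2, every $y^tg$ is convex, and so $K$ is convex. Lemma 4 gives (ii).

For $\lambda=0$, inequality (7) holds for every $p$, and reads
$$f(x)\ge f(u)+(x-u)^t\big(\nabla f(u)+\nabla^2f(u)p\big)-\tfrac12\nabla^2f(u)[p].$$
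The right side is bounded above in $p$, so $\nabla^2f(u)\succeq0$. Take $p=x-u$ and apply Lemma 1, with $\mu=0$, to $-f$ on segments in $\operatorname{int}K$. All third derivatives of $f$ vanish there, which completes (i).

For (iii), suppose first that $g_i$ is nowhere negative. Then it vanishes on $K$, and (4) at an interior point shows that $g_i\equiv0$. Discard such constraints. Each remaining $g_i$ is convex and somewhere negative, so $\nabla g_i\ne0$ on its zero set. These finitely many closed sets cover $\partial K\cap\operatorname{int}C_1$, so their interiors relative to it have dense union. By invariance of domain, the components of these interiors are patches. ∎

**Theorem 2 (Duals of Wolfe type).** Let $C_2=R^m_+$ and let $K$ have interior points. If (ND1) or (ND4) is stable, there are convex quadratics $q_0,\dots,q_m$ such that
$$f=q_0\ \text{ on }K,\qquad K=\{x\in C_1: q_i(x)\le0,\ i=1,\dots,m\}.$$
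Conversely, all four duals are stable when $f,g_1,\dots,g_m$ are convex quadratics.

*Proof.* Theorem 1 gives $q_0$ and the convexity of each $g_i$. Repeat its first step with $\varphi=g_i$. For (ND1) and (ND4) no sign condition on $V_\varphi$ is needed, and the right side of (7) gains the term $\lambda V_\varphi$. In the limit,
$$V_\varphi(u,p)+(x-u)^tW_\varphi(u,p)\le0 .$$
Let $T_u$ be the second order Taylor polynomial of $g_i$ at $u$. Taking $p=x-u$, we find that $T_u\le0$ on $K$ for every $u\in S$.

Let $I$ be the set of indices $i$ for which $g_i(x_i)=0$ at some $x_i\in K$. For $i\in I$, put $q_i=T_{x_i}$. Given $x\in S$, let $\omega(t)=g_i(x_i+t(x-x_i))$. The inequality $T_u(x_i)\le0$, for $u$ on this segment, reads
$$\omega-t\omega'+\tfrac12t^2\omega''\le0 .$$
So $\omega(t)/t$ is concave on $(0,1]$, and $\omega(1)\le\omega'(0)+\frac12\omega''(0)$. That is, $g_i\le q_i$ on $S$. Therefore
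$$K\subset\{x\in C_1:q_i(x)\le0,\ i\in I\}\subset\{x\in C_1:g_i(x)\le0,\ i\in I\}.$$
The last set is convex, and $K$ is both closed and open in it, because the other constraints are strict on $K$. So the three sets coincide. Put $q_i=-1$ for $i\notin I$.

The converse is the usual argument of quadratic programming duality (cf. Dorn [7]). Let $x\in K$, let $(u,y,p)$ be feasible for (ND1), and let $L=f+y^tg$. Then
$$f(x)\ge L(x)-s^tx=V_L(u,p)-u^ts+\tfrac12\nabla^2L[x-u-p]\ge V_L(u,p)-u^ts .$$
A feasible point of any other dual is feasible for (ND1), with a value there that is at least as large. Linear perturbations preserve the hypothesis. ∎

For the Mond–Weir type duals the constraint functions need not be quadratic, and the answer depends on the dimension. Let $f=0$, $C_1=S=R^n$, $m=1$ and $C_2=R_+$, so that (ND2) and (ND3) coincide. Call a convex body $K$ *admissible* if $K=\{g\le0\}$ for some $g\in C^2(R^n)$ for which this dual is stable.

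**Theorem 3 (Duals of Mond–Weir type).**

(i) For $n\ge3$, a convex body is admissible if and only if it is an ellipsoid.

(ii) For $n=2$, the boundary of an admissible body is a $C^3$ elliptic curve. A body with $C^4$ boundary is admissible if and only if its curvature is positive and its affine curvature is nonnegative everywhere.

*Proof.* Let $K$ be admissible. As in Theorem 1(iii), $g$ is convex and somewhere negative, so $\partial K$ is a patch. At a point of $K$ farthest from the origin the rank is $n-1$. By Lemma 4, it is $n-1$ everywhere.

If $n\ge3$, Lemma 4(ii) gives a convex quadratic $q$ that vanishes on $\partial K$ and has outward gradient there. Then $K=\{q\le0\}$, and this bounded set is an ellipsoid. Ellipsoids are admissible by Theorem 2. If $n=2$, necessity follows from Lemma 4(iii).

It remains to construct $g$ for a $C^4$ oval with positive curvature and $k\ge0$. Parametrize $\partial K$ by affine arclength $\sigma$, so that
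$$\det(\gamma',\gamma'')=1,\qquad\gamma'''=-k\gamma' .$$
For fixed $\sigma$, use the coordinates $x=\gamma(\sigma)+w\gamma'(\sigma)+z\gamma''(\sigma)$. We first verify the classical fact that
$$w^2\le2z\quad\text{on }K.\tag{8}$$
Along the curve, $w'=1$ and $w''=0$ at the base point, and $(w')''=-kw'$. So $w'$ is concave, and hence at most $1$, on the maximal interval where it is positive. This interval parametrizes the whole lower boundary $z=\psi(w)$ of $K$. There $\psi''=(w')^{-3}\ge1$, which proves (8).

Define $\nu(\sigma)$ by $\nu^tv=-\det(\gamma',v)$. Then
$$\nu^t\gamma'=0,\qquad\nu^t\gamma''=-1,\qquad\nu'^t\gamma'=1,\qquad\nu'^t\gamma''=0 .$$
Put
$$G(u)=\max_\sigma\ \nu(\sigma)^t(u-\gamma(\sigma)).$$
This function is convex, and $K=\{G\le0\}$. If $G(u)=r$ and $\sigma$ is a maximizer, then $\nu'^t(u-\gamma)=0$, so
$$u=\Phi(\sigma,r):=\gamma(\sigma)-r\gamma''(\sigma).$$

Choose $\varepsilon>0$ with $\varepsilon\max k<1$, and let $r>-\varepsilon$. Since $\Phi_\sigma=(1+rk)\gamma'$, the tangent of the closed curve $\Phi(\cdot,r)$ turns strictly monotonically through one revolution. This curve is therefore simple, and the maximizer $\sigma(u)$ is unique. Hence $\sigma(u)$ is continuous and $\nabla G(u)=\nu(\sigma(u))$. As $\Phi$ is a local $C^1$ diffeomorphism, $G$ is $C^2$ on $\{G>-\varepsilon\}$, with
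$$\nabla^2G(u)=\frac{\nu'\nu'^t}{1+rk}.$$

Let $g=\chi(G)$, where $\chi$ is smooth, convex and nondecreasing, is constant for $r\le-\varepsilon/2$, and equals $r$ for $r\ge-\varepsilon/4$. Then $g$ is convex and $C^2$, and $K=\{g\le0\}$.

Let $g(u)=r>0$. In the coordinates at $\sigma(u)$ we have $u=(0,-r)$. For $x=(w,z)\in K$, inequality (8) gives
$$2g(u)\nabla^2g(u)[u-x]=\frac{2rw^2}{1+rk}\le4rz\le(z+r)^2=\big(\nabla g(u)^t(u-x)\big)^2 .$$
By Lemma 2, (M) holds for $g$, and so for $yg$ with $y\ge0$. A dual feasible point has $c=-W_{yg}$ and $V_{yg}\ge0$. Thus (M) gives $c^tx\ge c^tu$ on $K$, which is weak duality. ∎

In particular, every sufficiently small $C^4$ perturbation of a disc is admissible.

So far one description of $K$ had to serve for all objectives. We now let the description depend on the objective. Call a dual feasible point *primal* if $p=0$, $u\in K$, and its dual value equals $f(u)$. The proofs of Theorems 1–4 in [1] proceed by showing that a local dual solution is primal.

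**Theorem 4 (Failure for almost every objective).** Let $n\ge3$, and let $K$ be a convex body with real analytic boundary that is not an ellipsoid. There is a closed set $Z\subset R^n$ of measure zero, depending only on $K$, with the following property. Let $c\notin Z$, $f(x)=c^tx$, $C_1=R^n$ and $C_2=R^m_+$. Let $g\in C^3(R^n,R^m)$ satisfy

(i) $K=\{g\le0\}$, and

(ii) the constraints active at the solution of (P) have nonzero gradients there.

Then each of (ND1)–(ND4) has a feasible point whose value exceeds the optimal value of (P), and none has a local solution that is primal.

*Proof.* Let $Z_0$ be the set of points of $\partial K$ at which $\Psi$ is singular or the cubic form $D^3\psi[h]$ is divisible by $\Psi[h]$. By (2), this condition does not depend on the coordinates or on the defining function.

Suppose that $\Psi$ is nonsingular and $D^3\psi[h]=-3(b^th)\Psi[h]$. Polarizing and contracting with $\Psi^{-1}$ gives $\nabla\log\det\Psi=-(n+1)b$. So divisibility is equivalent to (5) with $a=(\det\Psi)^{-1/(n+1)}$. Thus $Z_0$ is locally the zero set of the analytic family of cubic forms
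$$\det\Psi\cdot\Big((n+1)\det\Psi\,D^3\psi[h]-3(\nabla\det\Psi)^th\ \Psi[h]\Big).$$
Since $\partial K$ is connected, either $Z_0=\partial K$ or $Z_0$ has measure zero.

In the first case, apply Lemma 3 near a point of rank $n-1$. By analyticity, a nonzero quadratic $q$ vanishes on $\partial K$. Take an interior point where $q\ne0$. On every line through it, $q$ has a root on each side, so $\nabla^2q$ is definite and $K$ is an ellipsoid. Hence the second case holds. Let $Z$ consist of $0$ and all inner normal vectors at points of $Z_0$. This set is closed, and it has measure zero because the Gauss map is smooth.

Let $c\notin Z$. The curvature at a solution of (P) is positive, so the solution is unique. Choose coordinates in which it is $0$ and $c^tx=z$. By (ii), each active constraint reads $z\ge\psi_i(w)$ near $0$, where $\psi_i$ is $C^3$ and $\nabla\psi_i(0)=0$. Moreover $\psi=\max_i\psi_i$.

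At $0$ we therefore have $\Psi[h]=\max_i\nabla^2\psi_i[h]$ for every $h$. One of these finitely many forms agrees with $\Psi$ on a set of positive measure, and so identically. For this $i$, the nonnegative function $\psi-\psi_i$ vanishes to second order at $0$, so its cubic term vanishes too. Since $0\notin Z_0$, formula (2) shows that on $c^\perp$ the form $\nabla^2g_i(0)$ is nonsingular and $D^3g_i(0)$ is not identically zero.

Consider the convex set
$$Y=\{y\ge0:\ y^tg(0)=0,\ \nabla(y^tg)(0)=-c\}.$$
It contains a multiple of the $i$th unit vector. Along segments to that vector, we see that a dense subset of $Y$ consists of points $y$ for which $\varphi=y^tg$ has nonsingular Hessian and nonzero cubic form on $c^\perp$.

Fix such a $y$, and choose $h\in c^\perp$ with $D^3\varphi(0)[h]=12$. For small $t>0$, put $v=(0,t^3)$ and $u=v+th$. Let $T_u$ be the second order Taylor polynomial of $\varphi$ at $u$. Let $u+p$ be the critical point of $T_u$ on the hyperplane $z=t^3$. The component of $\nabla T_u(v)$ along this hyperplane is $O(t^2)$. Hence
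$$u+p=v+O(t^2),\qquad T_u(u+p)=T_u(v)+O(t^4).$$
The vector $W_\varphi(u,p)=\nabla T_u(u+p)$ is parallel to $c$ and tends to $-c$. So $c+\lambda W_\varphi(u,p)=0$ for some $\lambda=1+o(1)$. As $p\in c^\perp$, we have $p^tW_\varphi=0$, which gives $V_\varphi(u,p)=T_u(u+p)$. By Taylor's formula,
$$T_u(v)=\varphi(v)+\tfrac16t^3D^3\varphi(0)[h]+o(t^3)=-t^3+2t^3+o(t^3).$$
Thus $V_\varphi(u,p)>0$ for small $t$. The point $(u,\lambda y,p)$ is feasible for all four duals, with value at least $c^tu=t^3>0$. This proves the first assertion.

Finally, a primal point $(u,y,0)$ has $y^tg(u)=0$. So $u$ maximizes $y^tg$ on $K$, and $-c=\nabla(y^tg)(u)$ is an outer normal at $u$. Hence $u=0$ and $y\in Y$. The points constructed above have positive value and accumulate at every such point, so none is a local solution. ∎

For example, Theorem 4 applies to $K=\{x_1^4+x_2^4+x_3^4\le1\}$.

## 4. Second order quasiconvex functions

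We now apply Lemma 4 to all level sets of one function. The planar examples of Theorem 3 disappear, because the level curves must move by the affine curve shortening flow.

**Theorem 5 (Classification).** Let $n\ge2$, and let $\varphi\in C^2(R^n)$ have bounded level sets $K_b=\{\varphi\le b\}$. Then $\varphi$ is second order quasiconvex if and only if
$$\varphi(x)=\chi\big(Q[x-x_0]\big),$$
where $Q$ is positive definite and, for $0<\delta\le r$,
$$\chi'(r)>0,\qquad\chi'(r)+2r\chi''(r)\ge0,\tag{9}$$
$$\delta\,\chi'(r)^2\ge\big(\chi(r)-\chi(r-\delta)\big)\big(\chi'(r)+2\delta\chi''(r)\big).\tag{10}$$

*Proof.* Let $\varphi$ be second order quasiconvex and let $b>\min\varphi$. Then $\varphi-b$ satisfies (M) with $K=K_b$. So $\varphi$ is convex, and $\partial K_b$ is a patch. As in Theorem 3, it has rank $n-1$ everywhere.

For a unit vector $e$, let $X(e,b)$ be the point of $\partial K_b$ with outer normal $e$. By the implicit function theorem, $X$ is $C^1$. The support function $\eta(e,b)=e^tX$ satisfies
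$$\eta_b=1/|\nabla\varphi(X)| .$$
We claim that each $K_b$ is an ellipsoid, say $\eta=x_b^te+\sqrt{A_b[e]}$, and that
$$\eta_b=\beta(b)\sqrt{A_b[e]}\tag{11}$$
with $\beta$ independent of $e$. For $n\ge3$ this follows from Lemma 4(ii). Indeed, at the point with normal $e$, the gradient of a defining quadratic of the ellipsoid has length proportional to $A_b[e]^{-1/2}$.

Let $n=2$ and $e=(\cos\theta,\sin\theta)$. The functions $\eta_b$ and $\eta_\theta=X^t\,de/d\theta$ are $C^1$, and $\eta+\eta_{\theta\theta}=1/\kappa>0$. Lemma 4(iii) gives
$$\eta_b=\lambda(b)(\eta+\eta_{\theta\theta})^{-1/3},\qquad\lambda(b)>0 .$$
Hence $\int_0^{2\pi}\eta\,d\theta=\lambda^3\int_0^{2\pi}\eta_b^{-3}\,d\theta$. So $\lambda$ is $C^1$, and therefore so is $\eta_{\theta\theta}$. In the time $\tau=-\int\lambda\,db$, we obtain
$$\eta_\tau=-(\eta+\eta_{\theta\theta})^{-1/3}.$$
This is the flow of Theorem A. The equation is uniformly parabolic on compact time intervals, and $\eta_{\theta\theta}$ and $\eta_\tau$ are $C^1$. The interior Schauder estimates therefore show that $\eta$ is smooth in $(\theta,\tau)$.

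Place the origin at a minimizer of $\varphi$. At a minimum of $\eta$ in $\theta$, we have $|\eta_\tau|\le\eta^{-1/3}$. So $\min_\theta\eta$ stays bounded on finite intervals of backward time. Since the sets $K_b$ exhaust the plane, $\tau\to-\infty$ as $b\to\infty$. By Theorem A, every $K_b$ is an ellipse. On an ellipse $\kappa^{1/3}$ is proportional to $\sqrt{A_b[e]}$, and the claim follows.

The odd part of (11) in $e$ shows that $x_b$ is a constant $x_0$. The even part shows that the matrices $A_b$ are proportional. Hence $\varphi=\chi(Q[x-x_0])$ with $Q$ positive definite. The minimizers of $\varphi$ form a point or a solid ellipsoid. In the latter case, (4) applied to $\varphi-\min\varphi$ at $x_0$ would make $\varphi$ constant. So $x_0$ is the only minimizer, and $\chi'(r)>0$ for $r>0$.

It remains to decide which functions of this form, with $\chi'>0$, are second order quasiconvex. We may take $Q=I$ and $x_0=0$. At $|u|^2=r$ the Hessian has the eigenvalues $2\chi'$ and $2\chi'+4r\chi''$, so convexity is equivalent to (9). For convex $\varphi$, the maximization over $p$ in Lemma 2 shows that Definition 4 is equivalent to
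$$\big(\nabla\varphi(u)^t(u-x)\big)^2\ge2\big(\varphi(u)-\varphi(x)\big)\nabla^2\varphi(u)[u-x]\qquad(\varphi(x)<\varphi(u)).$$
Divide by $|u-x|^2$. On a given line through $u$, the condition is strongest when $x$ is the point nearest to the origin. Then $|x|^2=r-\delta$ with $\delta=|u-x|^2$, and every $\delta\in(0,r]$ occurs. The first and second derivatives of $\varphi$ at $u$ along the line are $2\sqrt\delta\,\chi'(r)$ and $2\chi'(r)+4\delta\chi''(r)$. Substitution gives (10). ∎

The class is larger than that of the quadratics. For example, $\chi(r)=\sqrt{1+r}$ satisfies (9) and (10).

## Conclusion

For programs with finitely many smooth inequalities, second order duality restricts the feasible set itself, and not only the functions that describe it. Stable Wolfe type duals occur only for convex quadratically constrained quadratic programs. On the regular pieces of the boundary, stable Mond–Weir type duals allow only convex quadrics and cylinders over elliptic arcs, and in the plane the elliptic ovals do occur. On analytic convex bodies other than ellipsoids, in three or more variables, no weakening of the convexity hypotheses can cover a typical linear objective under a regular $C^3$ description.

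These results concern the duals as formulated in [1, 13], with no additional restriction on $p$. They do not cover descriptions that use auxiliary variables. When $C_2$ is not polyhedral there may be no patches, and Theorem 1(ii) then places no restriction on $K$.
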